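\documentclass[onecolumn,journal,draftclsnofoot,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{A Short Proof of the Stopping Set Bounds for Relay Selection with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor node holding a packet must choose among relays that wake up at
independent uniform times and offer independent, identically distributed,
bounded rewards. The number of relays is random, bounded and unobserved.
Decisions are made at wake-up instants, and the cost is the expected delay
minus a multiple of the expected reward. Naveen and Kumar proved that the set
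of beliefs at which it is optimal to forward lies between two polytopes, the
\emph{inner bound} and the \emph{outer bound}. We prove both inclusions, under
the same hypotheses, by a single backward induction. It shows that the cost of
continuing lies between two linear functions of the belief, and these two
functions cut out exactly the two polytopes. The proof needs neither concavity
of the cost nor its values at special beliefs. It also avoids the extension of
the cost to signed beliefs, which the original proof asserts to be concave and
which we show need not be. We include brief proofs, by standard arguments, that
the stopping set is convex and that a threshold rule is optimal in the
simplified model with a known number of relays and exponential gaps.
\end{abstract}

\section{Introduction}
Nodes in a wireless sensor network save energy by sleeping most of the time.
If their schedules are not synchronized, a node with a packet to send (the
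\emph{source}) meets its possible next hops (the \emph{relays}) one at a time.
Each relay offers a \emph{reward}, such as progress towards the sink. Waiting
may bring a better relay, but it delays the packet. A source that does not know
how many relays it has runs a further risk, since it may be waiting for a relay
that does not exist.

Naveen and Kumar \cite{NK11} treat this problem as a partially observable
Markov decision process (POMDP). The source keeps a probability mass function
(pmf) on the number of relays and forwards when this pmf enters an
\emph{optimum stopping set}. Their main result \cite[Theorems~1 and~2]{NK11}
encloses this set between two polytopes, both computed from the problem in
which the number of relays is known. Our purpose is to give a simpler proof of
that result.

The proof rests on two comparisons. A source that continues can do no better
than one that is also told the number of relays. It can do at least as well as
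one that must forward at its next opportunity. Both comparison costs are linear
in the pmf. The first gives the inner bound and the second gives the outer
bound.

\subsection{Related Work}
\noindent\emph{\textbf{Relay selection:}}
The problem with a known number of relays is solved in \cite{NK09}, which also
contains the threshold rule that reappears as \cite[Theorem~3]{NK11}. The two
bounds are reached in \cite{NK11} through five lemmas (Lemmas~2--6) and a
corollary. One induction evaluates the cost at the corners of the belief
simplex, and this evaluation is carried over to certain edges. A second
induction proves concavity by constructing families of supporting linear
functions. As the vertices of the inner polytope can fall outside the simplex,
concavity is then asserted on its affine hull. A monotonicity lemma gives the
outer bound. Our upper estimate uses the same idea as that last lemma, and the
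other steps are dispensed with. Later accounts of this line of work are
\cite{NK13,Nthesis}. We have not consulted their full texts, and our
comparisons refer to \cite{NK11}, the only proof of the bounds known to us.

\medskip
\noindent\emph{\textbf{Bounds for POMDPs:}}
That revealing the hidden state cannot increase the optimal cost is well known.
Revealing it after one step gives the QMDP approximation of Littman, Cassandra
and Kaelbling \cite{LCK}; see Hauskrecht \cite{H} for its use as a bound. Our
lower estimate is an instance of this inequality, and we prove it directly.
Identifying an optimal action from a lower and an upper estimate is also
standard; a recent example is \cite{KI}. Concavity of the optimal cost goes back
to {\AA}str\"om \cite{A} and Smallwood and Sondik \cite{SS}, and convexity of
policy regions is studied by Lovejoy \cite{L}.

\medskip
\noindent\emph{\textbf{Optimal stopping:}}
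The simplified model is an asset selling problem with recall. It belongs to the
\emph{monotone case} of Chow, Robbins and Siegmund \cite{CRS}, in which looking
one step ahead is optimal. One of the two derivations of the threshold rule in
\cite{NK11} invokes this principle.

\subsection{Our Contributions}
\begin{itemize}
\item We observe that the inner polytope of \cite{NK11} is exactly the stopping
region of the QMDP approximation, and that the outer polytope is determined by
the threshold for one remaining relay. Both bounds then follow from one short
lemma, in the full generality of \cite{NK11} (Sections~\ref{sec:linear}
and~\ref{sec:bounds}).
\item For completeness we derive the other two structural results of
\cite{NK11} in the same notation: convexity of the stopping set
(Section~\ref{sec:convex}) and the threshold rule for the simplified model
(Section~\ref{sec:simple}). These are condensed classical arguments, and we
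claim no new idea for them.
\item We show that the concavity on the affine hull asserted in
\cite[Corollary~2]{NK11} fails at stage $K-2$, where $K\ge3$ bounds the number
of relays, whenever the best reward seen is below the maximum possible
(Appendix). The theorems of \cite{NK11} are unaffected.
\end{itemize}
We take from \cite{NK11} only the model, its dynamic programming equation and
the definitions needed to state the theorems. All of these are recalled below.

\section{System Model}
There are $N$ relays, where $N$ is random with values in $\{1,\dots,K\}$ and
$K\ge2$. Given $N$, the wake-up instants are independent and uniform on
$(0,T)$. The rewards are independent of one another, of $N$ and of the wake-up
instants. They have a common density $f_R$ with support $[0,\overline R]$.

\emph{Stage $k$} is the $k$th wake-up. We write $w\in(0,T)$ for its time and
$b\in[0,\overline R]$ for the best reward seen so far. The source either
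\emph{stops} and collects $b$, or \emph{continues}. If it continues and no relay
is left, it collects $b$ at time $T$. It minimizes the expected delay minus
$\eta$ times the expected reward, where $\eta>0$ is fixed.

Let $L=N-k$ be the number of relays still to wake up. If $L=\ell\ge1$, the wait
$U$ for the next one is the minimum of $\ell$ independent uniform variables on
$(0,T-w)$. It has mean $(T-w)/(\ell+1)$ and density
\[
 f_\ell(u\mid w)=\frac{\ell\,(T-w-u)^{\ell-1}}{(T-w)^\ell},\qquad 0<u<T-w,
\]
and the next reward $R$ is an independent draw from $f_R$. If $L=0$, we put
$U=T-w$ and $R=0$.

\begin{definition}
Write $\E_\ell$ for expectation over $(U,R)$ when $L=\ell$, and let
\[
 w'=w+U,\qquad b'=\max\{b,R\},\qquad Y=U-\eta(b'-b).
\]
Thus $Y$ is the net cost of waiting once more. \hfill$\blacksquare$
\end{definition}

With $g(b)=\int_b^{\overline R}(r-b)f_R(r)\,dr\ge0$, we have
\begin{equation}\label{eq:Y}
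 \E_0[Y]=T-w,\qquad \E_\ell[Y]=\frac{T-w}{\ell+1}-\eta g(b)\quad(\ell\ge1).
\end{equation}

\section{The Sequential Decision Problem}
\subsection{Beliefs and Cost-to-go Functions}
At stage $k$ the belief about $N$ is an element $p$ of the set $\mathcal P_k$ of
pmfs on $\{k,\dots,K\}$. We denote the point mass at $n$ by $e_n$. An
expectation $\E$ with no subscript means that $N$ is drawn from $p$ and then
$(U,R)$ is drawn as above, so $\E=\sum_{\ell\ge0}p(k+\ell)\E_\ell$. Sums over
$\ell$ end at $K-k$.

On the event $\{L\ge1\}=\{U<T-w\}$, Bayes' rule gives the conditional pmf
$\tau\in\mathcal P_{k+1}$ of $N$ given $(U,R)$:
\begin{equation}\label{eq:tau}
 \tau(k+\ell)=\frac{p(k+\ell)f_\ell(U\mid w)}{\sum_{j=1}^{K-k}p(k+j)f_j(U\mid w)},
 \qquad \ell\ge1.
\end{equation}
The cost of continuing $c_k$ and the optimal cost-to-go $J_k$ are given by
\begin{align}
 c_k(p,w,b)&=p(k)(T-w-\eta b)
   +\sum_{\ell\ge1}p(k+\ell)\,\E_\ell\big[U+J_{k+1}(\tau,w',b')\big],\label{eq:c}\\
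 J_k(p,w,b)&=\min\{-\eta b,\;c_k(p,w,b)\}.\nonumber
\end{align}
We use these equations for $1\le k\le K$. At $k=K$ the sum is empty, and they
give the terminal cost $J_K=-\eta b$. Throughout, a term with a zero weight or a
zero indicator is read as zero. All the functions involved are bounded and
measurable, by backward induction.

\begin{definition}[Optimum stopping set]
For $1\le k\le K-1$, let
$\mathcal C_k(w,b)=\{p\in\mathcal P_k:-\eta b\le c_k(p,w,b)\}$.
Ties are thus resolved by stopping. \hfill$\blacksquare$
\end{definition}

\subsection{The Excess Cost of Continuing}
Let $\Delta_k(p,w,b)=c_k(p,w,b)+\eta b$, so that $p\in\mathcal C_k(w,b)$ iff
$\Delta_k(p,w,b)\ge0$. Substituting
$J_{k+1}(\tau,w',b')=-\eta b'+\min\{0,\Delta_{k+1}(\tau,w',b')\}$ in
\eqref{eq:c} gives
\begin{equation}\label{eq:D}
 \Delta_k(p,w,b)=\E\Big[Y+\ind{L\ge1}\min\{0,\Delta_{k+1}(\tau,w',b')\}\Big].
\end{equation}

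\section{Thresholds from the Case of Known $N$}
The bounds are stated in terms of the following functions.

\begin{definition}[\cite{NK11}]\label{def:phi}
Let $\phi_0=0$ and, for $1\le\ell\le K-1$,
\[
 \phi_\ell(w,b)=\E_\ell\Big[\max\{b',\phi_{\ell-1}(w',b')\}-\frac U\eta\Big],
 \qquad
 \delta_\ell=\frac{T-w}{T-w-\eta\big(b-\phi_\ell(w,b)\big)}.
\]
The dependence of $\delta_\ell$ on $(w,b)$ is left implicit. \hfill$\blacksquare$
\end{definition}

Put $h_0(w,b)=T-w$ and $h_\ell(w,b)=\eta(b-\phi_\ell(w,b))$ for $\ell\ge1$. We
omit the arguments when they are $(w,b)$. In this notation the recursion for
$\phi_\ell$ reads
\begin{equation}\label{eq:h}
 h_\ell=\E_\ell\Big[Y+\ind{\ell\ge1}\min\{0,h_{\ell-1}(w',b')\}\Big],
 \qquad \ell\ge0.
\end{equation}
To check this for $\ell\ge1$, use
$-\eta\max\{b',\phi\}=-\eta b'+\min\{0,\eta(b'-\phi)\}$. When $\ell=1$, both this
minimum and the one in \eqref{eq:h} vanish, so $h_1=\E_1[Y]$. The case $\ell=0$
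is part of \eqref{eq:Y}.

The minimum in \eqref{eq:h} is never positive. Hence \eqref{eq:Y} gives
\begin{equation}\label{eq:order}
 h_\ell\le\E_\ell[Y]\le h_1<h_0\qquad(\ell\ge1).
\end{equation}
Since $\delta_\ell=h_0/(h_0-h_\ell)$ and $h_0>0$, it follows that
\begin{equation}\label{eq:delta}
 0<\delta_\ell\le\delta_1<\infty,\qquad
 h_\ell=h_0\Big(1-\frac1{\delta_\ell}\Big)\qquad(\ell\ge1).
\end{equation}

\section{Unknown $N$: The Optimum Stopping Set}
\subsection{Linear Bounds on the Excess Cost}\label{sec:linear}
We compare the recursions \eqref{eq:D} and \eqref{eq:h}.

\begin{lemma}\label{lem}
For $1\le k\le K$, $p\in\mathcal P_k$ and $(w,b)\in(0,T)\times[0,\overline R]$,
\[
 \sum_{\ell\ge0}p(k+\ell)\,h_\ell\;\le\;\Delta_k(p,w,b)\;\le\;
 p(k)\,h_0+\big(1-p(k)\big)h_1 .
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:D}, $\Delta_k\le\E[Y]$. The upper bound follows from
\eqref{eq:order} and $\E_0[Y]=h_0$.

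The lower bound says that $\Delta_k\ge\E[h_L]$. At $k=K$ both sides equal
$T-w$. Suppose it holds at stage $k+1$. On $\{L\ge1\}$, the pmf $\tau$ is the
conditional law of $N$ given $(U,R)$, and $(w',b')$ is a function of $(U,R)$. On
this event, therefore,
\[
 \Delta_{k+1}(\tau,w',b')\;\ge\;\E\big[h_{L-1}(w',b')\mid U,R\big]
 \;\ge\;\E\big[\min\{0,h_{L-1}(w',b')\}\mid U,R\big].
\]
The last expression is at most $0$, so it is also a lower bound for
$\min\{0,\Delta_{k+1}(\tau,w',b')\}$. Insert it in \eqref{eq:D}. As $\{L\ge1\}$
is determined by $U$, the tower property and \eqref{eq:h} give
\[
 \Delta_k(p,w,b)\ge\E\Big[Y+\ind{L\ge1}\min\{0,h_{L-1}(w',b')\}\Big]=\E[h_L],
\]
which completes the induction.
\end{IEEEproof}

\emph{Discussion of Lemma~\ref{lem}:}
The lower bound is the excess cost for a source that learns $N$ just after
deciding to continue. For the upper bound, the source forwards at its next
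opportunity, and the wait for a relay is bounded by the wait when only one
remains. If $p$ is supported on $k$ and at most one other point, then $\tau$ is
a point mass and the induction gives equality in the lower bound. The One-point
and Two-points Lemmas of \cite{NK11} are thus by-products of the proof.
\hfill$\blacksquare$

\subsection{Inner and Outer Bounds}\label{sec:bounds}
\begin{definition}
For $1\le k\le K-1$ and positive numbers $d_1,\dots,d_{K-k}$, let
\[
 S(d_1,\dots,d_{K-k})=\mathcal P_k\cap\conv\{e_k,v_1,\dots,v_{K-k}\},
 \qquad v_\ell=(1-d_\ell)e_k+d_\ell\,e_{k+\ell}.
\]
With $\delta_{\max}=\max_{1\le\ell\le K-k}\delta_\ell$, the two polytopes of
\cite{NK11} are
\[
 \underline{\mathcal C}_k(w,b)=S(\delta_1,\dots,\delta_{K-k}),\qquad
 \overline{\mathcal C}_k(w,b)=S(\delta_{\max},\dots,\delta_{\max}).
\]
The numbers $d_\ell$ are allowed to exceed $1$. \hfill$\blacksquare$
\end{definition}

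The next theorem contains Theorems~1 and~2 of \cite{NK11}.

\begin{theorem}[Inner and outer bounds]\label{thm:main}
For $1\le k\le K-1$ and $(w,b)\in(0,T)\times[0,\overline R]$,
\begin{align*}
 \underline{\mathcal C}_k(w,b)
 &=\Big\{p\in\mathcal P_k:\sum_{\ell\ge1}\frac{p(k+\ell)}{\delta_\ell}\le1\Big\}
 \;\subseteq\;\mathcal C_k(w,b),\\
 \overline{\mathcal C}_k(w,b)
 &=\big\{p\in\mathcal P_k:1-p(k)\le\delta_1\big\}
 \;\supseteq\;\mathcal C_k(w,b).
\end{align*}
\end{theorem}
\begin{IEEEproof}
Each $p\in\mathcal P_k$ is an affine combination of $e_k,v_1,\dots,v_{K-k}$ in
exactly one way: $v_\ell$ has weight $p(k+\ell)/d_\ell\ge0$, and $e_k$ has the
remaining weight. So $p\in S(d_1,\dots,d_{K-k})$ iff
$\sum_{\ell\ge1}p(k+\ell)/d_\ell\le1$. Since $\delta_{\max}=\delta_1$ by
\eqref{eq:delta}, this proves the two equalities.

By \eqref{eq:delta}, dividing Lemma~\ref{lem} by $h_0=T-w$ gives
\[
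 1-\sum_{\ell\ge1}\frac{p(k+\ell)}{\delta_\ell}
 \;\le\;\frac{\Delta_k(p,w,b)}{T-w}\;\le\;1-\frac{1-p(k)}{\delta_1}.
\]
From left to right, these expressions are nonnegative exactly on
$\underline{\mathcal C}_k(w,b)$, $\mathcal C_k(w,b)$ and
$\overline{\mathcal C}_k(w,b)$. Both inclusions follow.
\end{IEEEproof}

\subsection{Convexity}\label{sec:convex}
Theorem~\ref{thm:main} did not use convexity of the stopping set
\cite[Corollary~1]{NK11}. That property follows from \eqref{eq:D} by the
familiar device of leaving beliefs unnormalized.

\begin{proposition}
For $1\le k\le K-1$ and $(w,b)\in(0,T)\times[0,\overline R]$, the function
$c_k(\cdot,w,b)$ is concave on $\mathcal P_k$, and $\mathcal C_k(w,b)$ is convex.
\end{proposition}
\begin{IEEEproof}
Extend $\Delta_k$ to nonnegative vectors $x$ by
$\Delta_k(\lambda p,w,b)=\lambda\Delta_k(p,w,b)$ for $\lambda\ge0$. Put
$x_u(k+\ell)=x(k+\ell)f_\ell(u\mid w)$ for $\ell\ge1$. The denominator in
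\eqref{eq:tau} is the density of $U$ on $(0,T-w)$, so it cancels in
\eqref{eq:D} and leaves
\begin{align}
 \Delta_k(x,w,b)={}&\sum_{\ell\ge0}x(k+\ell)\,\E_\ell[Y]\nonumber\\
 &+\int_0^{T-w}\!\!\int_0^{\overline R}
 \min\big\{0,\Delta_{k+1}(x_u,w+u,\max\{b,r\})\big\}f_R(r)\,dr\,du.\label{eq:hom}
\end{align}
Both $\Delta_K$ and $x\mapsto x_u$ are linear in $x$. Minima and integrals
preserve concavity, so each $\Delta_k$ is concave in $x$ by backward induction.
The set $\mathcal C_k(w,b)$ is a superlevel set of $\Delta_k$ in $\mathcal P_k$.
\end{IEEEproof}

\section{The Threshold Rule in the Simplified Model}\label{sec:simple}
In the simplified model the number of relays is a known constant $\tilde N$.
The gaps between wake-ups are independent exponential variables of mean
$T/\tilde N$, and the rewards are as before. In this section $\E$ averages over
$R$ with density $f_R$. The costs are $\tilde J_{\tilde N}(b)=-\eta b$ and, for
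$k<\tilde N$,
\[
 \tilde c_k(b)=\frac T{\tilde N}+\E\big[\tilde J_{k+1}(b')\big],\qquad
 \tilde J_k(b)=\min\{-\eta b,\tilde c_k(b)\}.
\]
Let $\beta(b)=\E[b']-T/(\eta\tilde N)$. As in \cite{NK11}, let $\alpha$ be the
fixed point of $\beta$ in $[0,\overline R]$ if $\beta(0)\ge0$, and let
$\alpha=0$ otherwise.

\begin{theorem}[{\cite[Theorem~3]{NK11}}]
In the simplified model $\alpha$ is well defined. At each stage
$1\le k<\tilde N$ it is optimal to stop, that is, $-\eta b\le\tilde c_k(b)$, iff
$b\ge\alpha$.
\end{theorem}
\begin{IEEEproof}
Let $d(b)=\eta(b-\beta(b))=T/\tilde N-\eta\int_b^{\overline R}\mathbb P(R>r)\,dr$.
This function is continuous and strictly increasing on $[0,\overline R]$, and
$d(\overline R)>0$. So $\alpha$ is well defined, and $d(b)\ge0$ iff $b\ge\alpha$.

Put $\tilde\Delta_k(b)=\tilde c_k(b)+\eta b$ and $\tilde\Delta_{\tilde N}=0$. As
in \eqref{eq:D},
\[
 \tilde\Delta_k(b)=d(b)+\E\big[\min\{0,\tilde\Delta_{k+1}(b')\}\big].
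\]
If $b<\alpha$, then $\tilde\Delta_k(b)\le d(b)<0$. If $b\ge\alpha$, then
$b'\ge\alpha$, so by backward induction the minimum vanishes and
$\tilde\Delta_k(b)=d(b)\ge0$.
\end{IEEEproof}

\section{Conclusion}
Each of the two polytopes of Naveen and Kumar is the part of the belief simplex
on one side of a hyperplane. In this form, their bounds follow from two linear
estimates of the cost of continuing. The upper estimate comes from dropping a
nonpositive term in the dynamic programming equation. The lower estimate comes
from one induction that compares this equation with the recursion for a known
number of relays.

\appendix[The Extension to Signed Beliefs]
Nothing above depends on this appendix. In \cite{NK11}, equations
\eqref{eq:tau} and \eqref{eq:c} are used to extend $c_k$ to a function
$\overline c_k$ on real vectors with coordinate sum $1$. Corollary~2 there
states that $\overline c_k(\cdot,w,b)$ is concave.

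\begin{proposition}
If $K\ge3$, $k=K-2$, $0<w<T$ and $0\le b<\overline R$, then
$\overline c_k(\cdot,w,b)$ is not concave.
\end{proposition}
\begin{IEEEproof}
Let $p=\frac12(e_{K-1}+e_K)$. We first show that
\begin{equation}\label{eq:strict}
 c_k(p,w,b)>\tfrac12c_k(e_{K-1},w,b)+\tfrac12c_k(e_K,w,b).
\end{equation}
By the discussion of Lemma~\ref{lem}, the difference of the two sides is
$\Delta_k(p,w,b)-\E[h_L]$. At stage $K-1$ the two bounds of that lemma coincide,
so $\Delta_{K-1}(\tau,w',b')=Z_0+Z_1$, where
\[
 Z_0=\tau(K-1)\,h_0(w',b')>0,\qquad Z_1=\tau(K)\,h_1(w',b').
\]
By \eqref{eq:D} and \eqref{eq:h}, the difference equals
$\E[\min\{0,Z_0+Z_1\}-\min\{0,Z_1\}]$. The integrand is nonnegative. As
$\tau(K)>0$, it is positive whenever
$h_1(w',b')=\frac12(T-w')-\eta g(b')<0$. This event has positive probability:
$g(b')>0$ almost surely, and $U$ is independent of $R$ with a positive density on
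$(0,T-w)$. This proves \eqref{eq:strict}.

For $q\in\{p,e_{K-1},e_K\}$, let $q^*=2e_k-q$. Its coordinates sum to $1$, and
$q^*(n)=-q(n)$ for $n>k$. The signs cancel in \eqref{eq:tau}, so $q^*$ and $q$
have the same update $\tau$. Hence \eqref{eq:c} gives
\[
 \overline c_k(q^*,w,b)=2(T-w-\eta b)-c_k(q,w,b).
\]
Inequality \eqref{eq:strict} is therefore reversed at the three reflected
points. Since $p^*$ is the midpoint of the other two, $\overline c_k(\cdot,w,b)$
is not concave.
\end{IEEEproof}

The argument of \cite{NK11} can be repaired. It needs concavity only where the
coordinates with $n>k$ are nonnegative. Concavity does hold there, because $x(k)$
enters \eqref{eq:hom} only through the linear term.

\end{document}
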